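\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Learning Only from Misses\\
\large A Sharp Base-Two Growth Law for Expert Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A LAWS cache runs its base model only when no stored expert is valid for the
query, so it acquires experts only on misses. A weak expert can therefore answer
a query that would have produced a much better one. We ask what this costs, and
we determine the worst case.

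Let $\alpha$ be the largest number of queries none of whose experts is valid for
another. For arbitrary validity domains and $N$ exchangeable queries, we prove
that the expected library size is at most $\alpha\log_2(1+N/\alpha)$. No online
strategy can improve this worst case by more than $\alpha$ calls, even if it
knows the distribution and may build experts anywhere. A cache that received a
free expert on every hit would miss $\alpha\ln(N/\alpha)+O(\alpha)$ times in the
worst case. \emph{Learning only from misses changes the base of the logarithm
from $e$ to $2$.}

The process is random greedy domination in a digraph, for which the standard
analysis gives $2\alpha\ln(1+N/\alpha)$. Our sharp bound comes from an identity:
in every oriented graph on $N$ vertices, the random greedy dominating set
contains on average exactly $N$ directed paths. We also show that prefix routing
restores base $e$, that a fleet pays only additively for delayed updates, and
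that growth remains $O(\alpha\log N)$ when several experts certify a query
jointly.
\end{abstract}

\section{Introduction}

\subsection{The Problem: A Hit Teaches Nothing}

LAWS~\cite{laws} places a growing library of cheap \emph{experts} in front of an
expensive model. Each expert is built at an input, its \emph{signpost}, and has
its own validity domain. A query inside a stored domain is a hit. Any other
query is a miss, which calls the model and may create an expert.

Since each expert has its own domain, validity is neither symmetric nor
transitive. The expert at $x$ may answer $y$, while the expert at $y$ would have
answered a thousand further queries. If $x$ comes first, then $y$ is a hit and
its expert is never built. This suggests a question.

\begin{quote}
\emph{How much does a library lose by learning only from its misses, and could
a different acquisition rule recover the loss?}
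\end{quote}

\subsection{The Answer: A Change of Base}

Call two queries \emph{unrelated} if neither one's expert is valid for the
other. Suppose that at most $\alpha$ queries are pairwise unrelated. The
worst-case expected costs over $N\geq\alpha$ queries are as follows, each up to
an additive $O(\alpha)$.

\begin{center}
\begin{tabular}{lll}
\toprule
Acquisition rule & Cost counted & Worst case\\
\midrule
A free expert on every query & misses & $\alpha\ln(N/\alpha)$\\
An expert on every miss & misses, equal to calls & $\alpha\log_2(N/\alpha)$\\
Best online strategy & calls & $\alpha\log_2(N/\alpha)$\\
\bottomrule
\end{tabular}
\end{center}

The loss is a factor $\log_2 e\approx1.443$. Calling the model on hits,
prefetching, and knowing the distribution cannot recover it.

\subsection{Overview of Contributions}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Chain Identity} (Theorem~\ref{thm:chain}): the library contains on
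average at most $N$ directed paths, and exactly $N$ if validity is never mutual.
\item \textbf{Level Decomposition} (Theorem~\ref{thm:levels}): the library splits
online into $D$ sets of pairwise unrelated signposts, with $\E\,2^D\leq N+1$.
\item \textbf{Base-Two Growth Law} (Theorem~\ref{thm:growth}): the library size
$M$ satisfies $\E\,2^{M/\alpha}\leq1+N/\alpha$.
\item \textbf{Acquisition Optimality} (Theorem~\ref{thm:lower}): the resulting
bound on $\E M$ is within $\alpha$ of the best worst-case guarantee of any online
strategy. This proves the acquisition optimality conjectured in~\cite{laws},
with $\alpha$ in place of entropy as the parameter.
\item \textbf{Base-$e$ Laws} (Theorem~\ref{thm:e}): the smaller constant holds
for free experts, for prefix routing, and for acyclic validity.
\item \textbf{Fleets and Joint Certification} (Theorems~\ref{thm:fleet}
and~\ref{thm:joint}): a delay of $\Delta$ queries adds at most $\Delta$ to the
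bound. Joint certification preserves its order, with an exponential tail
independent of $\alpha$.
\end{enumerate}

\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:model} give the background and the
model. Section~\ref{sec:core} proves the core theorems, and Section~\ref{sec:e}
proves the base-$e$ laws. Sections~\ref{sec:fleet} and~\ref{sec:joint} contain
the extensions. Section~\ref{sec:prior} compares with earlier work, and
Section~\ref{sec:open} lists open problems.

\section{Background}
\label{sec:background}

\subsection{Library Growth in LAWS}

The growth rate proposed in~\cite{laws} is $O(2^H\log N)$, where $H$ is the
entropy of the workload. It is derived there for $N\leq N_{\min}2^H$, where
$N_{\min}$ is the number of observations needed to create an expert. It cannot
hold for all $N$. With exact matching and probabilities $p_i\propto i^{-2}$, the
entropy is finite, but order $\sqrt N$ inputs are each seen $N_{\min}$ times.
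We will see that a law of the proposed shape holds with $\alpha$ replacing $2^H$.

We take $N_{\min}=1$ and treat the validity domains as given. None of our proofs
uses a result of~\cite{laws}.

\subsection{The One-Step Bound}
\label{sec:onestep}

The standard analysis~\cite{acgm,chk} considers one miss at a time. By Tur\'an's
theorem, $r$ uncovered queries include at least $r(r-\alpha)/(2\alpha)$ related
pairs. A uniformly random miss therefore multiplies $r+\alpha$ by at most
$1-1/(2\alpha)$ in expectation. Taking logarithms and summing over misses gives
\begin{equation}\label{eq:old}
\E M\leq2\alpha\ln(1+N/\alpha).
\end{equation}
The single step cannot be improved: $\alpha$ disjoint regular tournaments of
equal size attain it. A sharp bound must use the history of the library.

\section{The Model}
\label{sec:model}

\subsection{Validity and Workloads}

\begin{definition}[Validity Relation]
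A \emph{validity relation} is a reflexive, measurable relation $\to$ on inputs.
We read $x\to y$ as ``$x$ serves $y$'': the expert built at $x$ is valid at $y$.
A set of queries is \emph{independent} if no member serves another.
\end{definition}

\begin{definition}[Workload]
A \emph{workload} is an exchangeable sequence of $N\geq1$ queries. Repeated
inputs count as different queries that serve each other. The integer
$\alpha\geq1$ is an upper bound on the size of its independent sets.
\end{definition}

This includes i.i.d.\ queries and any fixed log in random order. Shuffling a
workload does not change its law. In proving upper bounds we may therefore
condition on the list before shuffling, and assume that \emph{$N$ fixed queries
arrive in uniformly random order}.

\subsection{Lazy and Eager Caches}

\begin{definition}[Caches]
The \emph{lazy cache} starts with an empty library $\Lib$. A query is
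\emph{covered} if a signpost in $\Lib$ serves it. A query that arrives uncovered
is a miss and joins $\Lib$. We write $M$ for the final size of $\Lib$.

A lazy cache \emph{with help} may also have arbitrary inputs declared covered,
permanently, before any query. Help may depend on the past and on randomness
independent of the workload. It is not counted in $M$.

The \emph{eager cache} adds every query to its library, and pays only for misses.
\end{definition}

Help models a preloaded library or experts received from other devices. The
generality of the relation is needed for the Jacobian experts of~\cite{laws},
if each is used wherever it is accurate.

\begin{proposition}[Jacobian Experts Realize Every Relation]
\label{prop:realize}
For every reflexive relation on $\{1,\dots,m\}$ there is a polynomial
$F:\mathbb R^m\to\mathbb R$ of degree at most three whose linearization at the
basis vector $e_i$ has error $0$ at $e_j$ if $i\to j$, and error $1$ otherwise.
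\end{proposition}

\begin{proof}
Take $F(z)=\sum_{i\not\to j}z_i^2z_j$. It vanishes at each basis vector, and
$\nabla F(e_i)=\sum_{j:\,i\not\to j}e_j$. The linearization at $e_i$ thus takes
the value $\one\{i\not\to j\}$ at $e_j$.
\end{proof}

\section{Core Theorems}
\label{sec:core}

\subsection{The Chain Identity}

A \emph{chain} is a sequence $x_1\to x_2\to\dots\to x_k$ of $k\geq1$ distinct
signposts. In a lazy cache no signpost serves a later one, so every chain runs
backward in time.

\begin{theorem}[Chain Identity]
\label{thm:chain}
Let $C$ be the number of chains in the final library of a lazy cache, with or
without help. Then
\[
\E\,C\leq N.
\]
Equality holds if there is no help and no two queries serve each other.
\end{theorem}

\begin{proof}
Let $\Lib_t$ be the library after $t$ queries. Let $U_t$ be the set of queries
that have not arrived and are still uncovered, after any help given before query
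$t+1$. For $y\in\Lib_t\cup U_t$, define
\begin{equation}\label{eq:weight}
w_t(y)=1+\sum_{x\in\Lib_t\setminus\{y\}:\ y\to x}w_t(x).
\end{equation}
The recursion is well founded because signposts serve only earlier signposts.
For the same reason, the weight of a signpost never changes. It is the number of
chains that start there. Put
\[
Z_t=\sum_{y\in\Lib_t\cup U_t}w_t(y).
\]
Then $Z_0\leq N$ and $Z_N=C$. A hit leaves $Z_t$ unchanged, and help can only
decrease it.

Suppose that the next query is $x\in U_t$. It moves into the library with its
weight unchanged. Each other $y\in U_t$ with $x\to y$ is removed from the sum.
Each $y\in U_t$ with $y\to x$ and $x\not\to y$ stays and gains weight $w_t(x)$.
Nothing else changes.

Given the past, all $N-t$ pending queries are equally likely to come next. The
expected change before further help, multiplied by $N-t$, is therefore
\[
\sum_{\substack{x,y\in U_t\\x\neq y}}
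\Bigl(w_t(x)\,\one\{y\to x,\ x\not\to y\}-w_t(y)\,\one\{x\to y\}\Bigr).
\]
Exchange the names $x$ and $y$ in the first term. The sum becomes
\[
-\sum_{\substack{x,y\in U_t\\x\neq y}}w_t(y)\,\one\{x\to y,\ y\to x\}\leq0.
\]
Hence $Z_t$ is a supermartingale. Without help or mutual pairs, it is a
martingale with $Z_0=N$.
\end{proof}

\begin{remark}[Two Examples]
Take three queries whose only relations are $a\to c$ and $b\to c$. If $c$ comes
first, the library has five chains. Otherwise it has two. The mean is
$\frac13\cdot5+\frac23\cdot2=3$.

If the queries form a tournament, every nonempty subset of the library is one
chain. Then $\E\,2^M=N+1$, whichever tournament it is. This is the identity
behind Morris's approximate counter~\cite{morris,flajolet}.
\end{remark}

\subsection{Levels}

When a signpost $x$ is created, give it a \emph{level} $\ell(x)$: the least
nonnegative integer that is not the level of an earlier signpost served by $x$.
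This is first-fit coloring. Let $D$ be the number of levels used.

\begin{theorem}[Level Decomposition]
\label{thm:levels}
In a lazy cache, with or without help, each level is independent, and
\[
\E\sum_{x\in\Lib}2^{\ell(x)}\leq N.
\]
In particular, $\E\,2^D\leq N+1$.
\end{theorem}

\begin{proof}
Consider two signposts of the same level. The earlier does not serve the later,
since the later was a miss. The later does not serve the earlier, by the choice
of its level.

A signpost $x$ serves an earlier signpost of each level below $\ell(x)$. By
\eqref{eq:weight} and induction on the time of creation,
\[
w_N(x)\geq1+\sum_{j<\ell(x)}2^j=2^{\ell(x)}.
\]
So $\sum_x2^{\ell(x)}\leq C$, and Theorem~\ref{thm:chain} applies. The levels in
use are $0,\dots,D-1$, so the same sum is at least $2^D-1$.
\end{proof}

\subsection{The Growth Law}

\begin{theorem}[Base-Two Growth Law]
\label{thm:growth}
For every validity relation and workload, a lazy cache with or without help
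satisfies $\E\,2^{M/\alpha}\leq1+N/\alpha$. Consequently
\[
\E M\leq\alpha\log_2\Bigl(1+\frac N\alpha\Bigr),
\]
and $M$ exceeds this bound by $\alpha u$ with probability at most $2^{-u}$, for
every $u\geq0$. The bound on $\E M$ also holds with $\alpha$ replaced by the
expected size of a largest independent set of the workload.
\end{theorem}

\begin{proof}
Each level has at most $\alpha$ signposts. Therefore
\begin{equation}\label{eq:fill}
C\geq\sum_{x\in\Lib}2^{\ell(x)}
\geq\sum_{i=0}^{M-1}2^{\lfloor i/\alpha\rfloor}
\geq\alpha\bigl(2^{M/\alpha}-1\bigr).
\end{equation}
In the last step, the two sides agree when $\alpha$ divides $M$. Between such
values the left side is linear in $M$ and the right side is convex. Taking
expectations proves the first claim. Jensen's and Markov's inequalities give the
next two.

Finally, let $A$ be the size of a largest independent set of the workload.
Inequality~\eqref{eq:fill} holds with $A$ in place of $\alpha$, so
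$M\leq A\log_2(1+C/A)$. The right side is jointly concave in $(A,C)$ and
increasing in $C$. Apply Jensen's inequality again.
\end{proof}

\begin{corollary}[Storage and Task Types]
\label{cor:types}
The following hold for a lazy cache.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If experts have nonnegative sizes, and every independent set has total
size at most $B$, then the expected total size of the library is at most
$B\log_2(N+1)$.
\item Suppose the queries are i.i.d.\ and the inputs split into types. If type
$i$ has probability $p_i$ and independent sets of size at most $\alpha_i$, then
\[
\E M\leq\sum_i\alpha_i\log_2(1+Np_i/\alpha_i).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The total size is at most $BD$, and $\E D\leq\log_2(N+1)$.

(b) Condition on the positions of the type-$i$ queries and on all other queries.
Experts of other types act as help. Apply Theorem~\ref{thm:growth}, and then
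Jensen's inequality to the number of type-$i$ queries.
\end{proof}

For $2^H$ equally likely types with $\alpha_i=1$, part (b) gives
$2^H\log_2(1+N/2^H)$. In this case the rate proposed in~\cite{laws} is valid for
all $N$.

\subsection{Acquisition Optimality}

An \emph{online strategy} may call the base model at any time, on any input, and
keep the resulting expert. Each call costs one. Before moving on from a query,
it must hold an expert that serves that query. It may be randomized, and it
knows the relation and the distribution. The lazy cache is one such strategy.

\begin{theorem}[Acquisition Optimality]
\label{thm:lower}
For all integers $\alpha,N\geq1$ there are a finite validity relation with
independence number $\alpha$ and an i.i.d.\ workload on which every online
strategy has expected cost at least
\[
\alpha\log_2\Bigl(1+\frac N\alpha\Bigr)-\alpha.
\]
\end{theorem}

\begin{proof}
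\textbf{The instance.} Set $\eta=1/(N+1)$. Following Erd\H{o}s~\cite{erdos},
orient the edges of the complete graph on $m$ vertices by fair coins. For a fixed
set of $k\leq N$ vertices, the number of vertices it does not serve is
$\mathrm{Bin}(m-k,2^{-k})$. By Hoeffding's inequality, this is below
$(1-\eta)2^{-k}m$ with probability exponentially small in $m$. There are at most
$(m+1)^N$ such sets. For large $m$ there is thus a tournament in which every set
of $k\leq N$ vertices leaves a fraction at least $(1-\eta)2^{-k}$ unserved.

Take $\alpha$ disjoint copies of it, with no relations between copies, and draw
queries uniformly. Put $\beta=(1-\eta)/(2\alpha)$.

\textbf{A counter below the cost.} Fix a strategy and a copy. Let $k_t$ be the
number of distinct experts held in that copy just before query $t+1$, and let
$k_N$ be the final number. We construct a counter $K_t\leq k_t$, with $K_0=0$,
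that at each step increases by one with conditional probability exactly
$2\beta\,2^{-K_t}$.

If $k_t>K_t$, decide the increment by a fresh coin. If $k_t=K_t$, then
$k_t\leq t<N$. The next query is an unserved vertex of this copy with probability
at least $2\beta\,2^{-K_t}$, and this event forces $k_{t+1}>k_t$. Thin the event
by a fresh coin to the required probability, and increment when it occurs. Both
cases preserve $K_t\leq k_t$.

\textbf{Growth of the counter.} Let $q_t=\E\,2^{-K_t}$. Then
\[
q_{t+1}=q_t-\beta\,\E\,4^{-K_t}\leq q_t(1-\beta q_t).
\]
It follows that $1/q_{t+1}\geq1/q_t+\beta$. Since $\eta N\leq\alpha$,
\[
\E\,k_N\geq\E K_N\geq-\log_2q_N\geq\log_2(1+\beta N)
\geq\log_2\frac{1+N/\alpha}{2}.
\]
Sum over the $\alpha$ copies.
\end{proof}

By Proposition~\ref{prop:realize}, this instance arises from the Jacobian experts
of a single smooth function.

\begin{remark}[A Free Expert Can Hurt]
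Add to this instance an input $z$ of probability $1/2$ that serves everything and
is served by no other input. The lazy cache stops missing at the first $z$, so
$\E M\leq2$. Now let help cover $z$ alone at the start. Its expert is never
built, and the same proof with $\beta$ halved gives
$\E M\geq\alpha\log_2(1+N/\alpha)-2\alpha$. Help can therefore move a workload
from constant cost to essentially the worst case. Theorem~\ref{thm:growth} shows
that it can do no more harm than this.
\end{remark}

\section{When the Base Is \texorpdfstring{$e$}{e}}
\label{sec:e}

In \emph{prefix routing}, inputs are strings, each $x$ has a designated prefix
$\pi(x)$, and $x$ serves all strings that begin with $\pi(x)$. The domains are
subtrees of a trie, as in the treatment of KV caching in~\cite{laws}. This
relation need not be transitive, since a string served by $x$ may have a shorter
designated prefix.

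Define
\[
h_\alpha(N)=\sum_{t=1}^N\frac1{\lceil t/\alpha\rceil},
\qquad
g_\alpha(N)=\sum_{t=1}^N\min\Bigl(1,\frac\alpha t\Bigr).
\]
Thus $h_1(N)$ is the harmonic number. For $N\geq\alpha$, comparison with
integrals, using $\lceil t/\alpha\rceil\leq(t+\alpha-1)/\alpha$, gives
\begin{equation}\label{eq:harmonic}
\alpha\ln(1+N/\alpha)\leq h_\alpha(N)\leq g_\alpha(N)\leq\alpha\ln(eN/\alpha).
\end{equation}
Part (a) below is the classical leave-one-out argument~\cite{hlw}. We include it
as the benchmark.

\begin{theorem}[Base-$e$ Laws]
\label{thm:e}
Suppose there is no help.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item The eager cache misses at most $g_\alpha(N)$ times in expectation.
\item Under prefix routing, the lazy cache has $\E M\leq h_\alpha(N)$.
\item If the queries contain no directed cycle of length two or more, the lazy
cache has $\E M\leq g_\alpha(N)$.
\item On some workload that satisfies the hypotheses of both (b) and (c), both
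caches miss exactly $h_\alpha(N)$ times in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).} Among the first $t$ queries, those served by none of the
others form an independent set. Query $t$ is one of them with probability at most
$\alpha/t$.

\textbf{Part (b).} Let $\sigma_1,\dots,\sigma_a$ be the designated prefixes of
the workload that are not proper prefixes of other designated prefixes. Choose
one query with each of them. No string begins with two different $\sigma_i$, so
these queries are independent and $a\leq\alpha$.

Assign each query $x$ to a class $i$ such that $\sigma_i$ extends $\pi(x)$.
Within a class, $x$ serves every $y$ with $|\pi(y)|\geq|\pi(x)|$. Suppose a class
has $r$ pending uncovered queries, and sort them by the length of the designated
prefix. They are equally likely to arrive next, and the arrival of the $j$th
leaves at most $j-1$. Other arrivals cannot increase $r$. Since
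\[
\frac1r\sum_{j=1}^r\bigl(1+h_1(j-1)\bigr)=h_1(r),
\]
the number of misses so far in the class, plus $h_1(r)$, is a supermartingale.
With class sizes $n_i$ we obtain $\E M\leq\sum_ih_1(n_i)$. This is a sum of $N$
unit fractions in which each denominator occurs at most $\alpha$ times, so it is
at most $h_\alpha(N)$.

\textbf{Part (c).} Call one of the first $t$ queries \emph{exposed} if running
the lazy cache on the other $t-1$, in their order of arrival, leaves it
uncovered. By exchangeability, the expected number of exposed queries is $t$
times the probability that query $t$ misses. It suffices to show that the exposed
queries are independent.

Suppose that $u\neq v$ are exposed and $u\to v$. Let $S$ be the set of other
queries, among the first $t$, with a directed path to $u$. By acyclicity,
$v\notin S$, and no query outside $S$ serves a member of $S$. The same members of
$S$ thus become signposts in the run without $u$ and in the run without $v$. None
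of these serves $u$, because $u$ is exposed. So in the run without $v$, the query
$u$ becomes a signpost and covers $v$. This is a contradiction.

\textbf{Part (d).} Split $N$ into parts $n_1,\dots,n_\alpha$ that differ by at
most one. Take distinct letters $a_i$, and shuffle the strings $a_i0^j1$ for
$1\leq j\leq n_i$, with designated prefixes $a_i0^j$. In either cache, a query
misses exactly when its $j$ is the smallest so far for its letter. The expected
number of such records is $\sum_ih_1(n_i)=h_\alpha(N)$.
\end{proof}

\begin{corollary}[The Price of Learning Only from Misses]
As $N/\alpha\to\infty$, the worst-case expected number of misses of the lazy
cache, divided by that of the eager cache, tends to $\log_2e$. The limit is the
same if the numerator is the worst-case cost of the best online strategy. Under
prefix routing, the ratio of lazy to eager tends to $1$.
\end{corollary}

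\begin{proof}
Combine Theorems~\ref{thm:growth}, \ref{thm:lower} and~\ref{thm:e}
with~\eqref{eq:harmonic}.
\end{proof}

\section{Fleet Learning}
\label{sec:fleet}

Consider a fleet that shares its experts and whose merged query stream is i.i.d.
Units may have different workloads, provided that the unit issuing each query is
drawn independently from a fixed distribution. Updates take time, so several
units may pay for the same knowledge.

\begin{theorem}[Delayed Updates]
\label{thm:fleet}
Suppose that an expert created at query $s$ is available to every query
$t>s+\Delta$. Earlier availability may be arbitrary, as long as it does not
anticipate future queries. If each miss creates an expert, then the expected
number of misses in the whole fleet is at most
\[
\Delta+\alpha\log_2(1+N/\alpha).
\]
\end{theorem}

\begin{proof}
Call a query \emph{fresh} if no earlier miss serves it, whether or not that
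miss's expert has been delivered. Every fresh query is a miss. The fresh queries
form the library of a lazy cache in which the other misses act as help. By
Theorem~\ref{thm:growth}, their expected number is at most
$\alpha\log_2(1+N/\alpha)$.

Let $r_s$ be the probability mass served by none of the misses among the first
$s$ queries. For $t>\Delta$,
\[
\Pr(\text{query $t$ misses})\leq\E\,r_{t-\Delta-1}
=\Pr(\text{query $t-\Delta$ is fresh}).
\]
Sum over $t$, and add $\Delta$ for the first queries.
\end{proof}

At fixed $\alpha$ and $\Delta$, multiplying the traffic by $K$ raises this bound
by at most $\alpha\log_2K$.

\section{Joint Certification}
\label{sec:joint}

Several stored evaluations may certify a query together, for example by
interpolation. Write $S\vdash y$ if the finite set $S$ of signposts certifies
$y$. We assume that this is measurable, that $S\vdash y$ for $y\in S$, and that
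enlarging $S$ preserves it. A certified answer need not be usable in further
certificates.

A set is now \emph{independent} if no member is certified by the rest, and
$\alpha$ bounds the size of such sets. The lazy cache stores a query when its
library does not certify it.

\begin{theorem}[Growth Under Joint Certification]
\label{thm:joint}
For $N\geq\alpha$ i.i.d.\ queries, no help, and every $u\geq0$,
\[
\Pr\bigl(M\geq8\alpha\ln(eN/\alpha)+u\bigr)\leq e^{-u}.
\]
\end{theorem}

\begin{proof}
Put $k=8\alpha$. If $N<k$, the event is empty, so assume $N\geq k$. Continue the
query stream forever. Let $r_j$ be the uncertified probability mass after $j$
misses, with $r_j=0$ if there is no $j$th miss. This sequence is nonincreasing.

Condition on the library $L$ after $j$ misses, with $r_j>0$. Draw $Y_1,\dots,Y_k$
independently from the query distribution conditioned on being uncertified. Call
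this sequence \emph{admissible} if $L\cup\{Y_1,\dots,Y_{i-1}\}\nvdash Y_i$ for
every $i$. On admissible sequences, the next $k$ misses have density
$\prod_{i=0}^{k-1}r_j/r_{j+i}$ with respect to the law of $(Y_1,\dots,Y_k)$.
Hence
\[
\E\Bigl[\Bigl(\frac{r_{j+k}}{r_j}\Bigr)^k\,\Big|\,L\Bigr]
\leq\E\Bigl[\prod_{i=0}^{k-1}\frac{r_{j+i}}{r_j}\,\Big|\,L\Bigr]
=\Pr(\text{admissible}).
\]

An admissible sequence has distinct entries. Count the admissible orderings of a
set $T$ from the end. The last entry $y$ must satisfy
$L\cup(T\setminus\{y\})\nvdash y$. By monotonicity these candidates form an
independent set, so there are at most $\alpha$ of them. Repeating the argument
gives at most $\alpha^k$ orderings. By exchangeability,
\[
\Pr(\text{admissible})\leq\frac{\alpha^k}{k!}\leq(e/8)^k\leq e^{-k}.
\]
Thus $\E\,r_{bk}^k\leq e^{-bk}$ for every integer $b\geq0$.

If $M\geq(b+1)k$, then at least $k$ of the $N$ queries following miss number $bk$
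fall in the set that was uncertified at that time. Therefore
\[
\Pr\bigl(M\geq(b+1)k\bigr)\leq\binom Nk\E\,r_{bk}^k
\leq(eN/k)^ke^{-bk}.
\]
Take $b=\lceil\ln(eN/k)+u/k\rceil$. The right side is at most $e^{-u}$, and
$(b+1)k\leq k\ln(e^3N/k)+u\leq k\ln(eN/\alpha)+u$.
\end{proof}

Ordinary validity is a special case. Theorem~\ref{thm:lower} therefore shows that
the order $\alpha\log(N/\alpha)$ is optimal here too.

\section{Comparison to Prior Work}
\label{sec:prior}

\subsection{The Growth Law vs.\ Feedback-Graph Bounds}

The closest results concern online learning with feedback graphs. Alon,
Cesa-Bianchi, Gentile and Mansour~\cite{acgm} use the Tur\'an step to bound a
greedy dominating set by about $2\alpha\ln N$. The sampling routine of Cohen,
Hazan and Koren~\cite{chk} is our lazy cache. They bound its length by
$O(\alpha\log(N/\delta))$ with probability $1-\delta$, and they allow the graph
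to change between steps.

For a fixed graph, Theorem~\ref{thm:growth} improves~\eqref{eq:old} by the factor
$2\ln2$, and Theorem~\ref{thm:lower} shows that no further factor is available.
Theorem~\ref{thm:joint} replaces the confidence term $\alpha\log(1/\delta)$ by
$\ln(1/\delta)$. For $\alpha=1$ the one-step argument already gives base two. The
new content of the growth law is for $\alpha\geq2$, where the queries need not
split into $\alpha$ tournaments.

\subsection{The Growth Law vs.\ Offline Domination}

Erd\H{o}s~\cite{erdos} showed that the largest domination number of a tournament
on $N$ vertices is $(1+o(1))\log_2N$. In any digraph some independent set
dominates half of the vertices, and iterating gives a dominating set of size
about $\alpha\log_2N$; see Harutyunyan, Le, Newman and Thomass\'e~\cite{hlnt}.
That construction inspects the whole digraph. Theorem~\ref{thm:growth} shows
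that taking uncovered vertices blindly, in random order, achieves the same
constant.

Work on random-order covering~\cite{gkl,dgn} studies a different quantity, the
ratio to the optimum of each instance.

\subsection{The Growth Law vs.\ Similarity Caching}

Libraries of local linear approximations with individual accuracy regions go
back at least to Pope's in situ adaptive tabulation~\cite{pope}. With one common
distance threshold, insertion on misses produces a packing, as noted for
semantic caches in~\cite{khs}. This is the case $D=1$ of
Theorem~\ref{thm:levels}. For arbitrary domains, that theorem replaces one
packing by at most $\log_2(N+1)$ packings on average.

\subsection{Sources of the Methods}

Counting paths in a random greedy process has precedent for undirected graphs,
in the query analysis of Yoshida, Yamamoto and Ito~\cite{yyi} and the martingale
analysis of Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{dmm}. Their paths
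record recursive queries, whereas ours lie inside the selected set. We know of no
earlier statement of Theorem~\ref{thm:chain}. The doubling of witnesses in
first-fit coloring is classical; see~\cite{gl}.

The parameter in Section~\ref{sec:joint} is, up to an additive one, the inference
dimension of Kane, Lovett, Moran and Zhang~\cite{klmz}. They obtain
$O(\alpha\log N)$ sampled points by querying whole batches.
Theorem~\ref{thm:joint} treats the rule that never queries a certified point,
when certification is not transitive. Counting orderings from the end is a form
of backward analysis~\cite{seidel}.

\section{Conjectures and Open Problems}
\label{sec:open}

We have not proved either of the following statements. Both concern a lazy cache
without help and $N\geq\alpha$ queries.

\begin{conjecture}[Balls Have Base $e$]
If each validity domain is a ball in a common metric space, centered at its
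signpost and of arbitrary radius, then $\E M\leq\alpha\ln(N/\alpha)+O(\alpha)$.
\end{conjecture}

Our results place the leading constant for balls between $1$ and $\log_2e$.
Theorem~\ref{thm:e}(b) settles the case of tries. The proof of part (c) does not
extend, because a small ball can contain the center of a larger one.

\begin{conjecture}[Joint Certification Has Base Two]
In the setting of Section~\ref{sec:joint},
$\E M\leq\alpha\log_2(N/\alpha)+O(\alpha)$.
\end{conjecture}

\section{Discussion}

\subsection{Limitations}

The factor $\log_2e$ compares worst cases. On an individual workload the two
caches can differ by much more. The bounds are informative when $\alpha$ is much
smaller than $N$, and whether this holds for a trained model is an empirical
matter. Some randomness in the order is necessary: a transitive tournament
presented from weakest to strongest has $\alpha=1$ and $N$ misses. Finally, we do
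not model eviction or the cost of testing validity.

\section{Conclusion}

A cache that learns only from misses builds at most $\alpha\log_2(1+N/\alpha)$
experts on average, whatever the shapes of their domains. The reason is that its
library holds at most $N$ chains on average, while the least possible number of
chains doubles with every $\alpha$ further experts. No online acquisition rule
improves this guarantee by more than $\alpha$ calls.

\begin{thebibliography}{99}\small

\bibitem{laws} G.~Magarshak. LAWS: Learning from Actual Workloads Symbolically.
arXiv preprint, May 2026.

\bibitem{acgm} N.~Alon, N.~Cesa-Bianchi, C.~Gentile and Y.~Mansour. From bandits
to experts: a tale of domination and independence. \emph{NIPS}, 2013.

\bibitem{chk} A.~Cohen, T.~Hazan and T.~Koren. Online learning with feedback
graphs without the graphs. \emph{ICML}, 2016.

\bibitem{morris} R.~Morris. Counting large numbers of events in small registers.
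\emph{Communications of the ACM} 21, 1978.

\bibitem{flajolet} P.~Flajolet. Approximate counting: a detailed analysis.
\emph{BIT} 25, 1985.

\bibitem{erdos} P.~Erd\H{o}s. On a problem in graph theory. \emph{Mathematical
Gazette} 47, 1963.

\bibitem{hlw} D.~Haussler, N.~Littlestone and M.~Warmuth. Predicting
$\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}
115, 1994.

\bibitem{hlnt} A.~Harutyunyan, T.-N.~Le, A.~Newman and S.~Thomass\'e. Domination
and fractional domination in digraphs. \emph{Electronic Journal of
Combinatorics} 25, 2018.

\bibitem{gkl} A.~Gupta, G.~Kehne and R.~Levin. Random order online set cover is
as easy as offline. \emph{FOCS}, 2021.

\bibitem{dgn} I.~Doron Arad, J.~Gal and S.~Naor. Incremental dominating set.
arXiv:2606.27469, 2026.

\bibitem{pope} S.~B.~Pope. Computationally efficient implementation of
combustion chemistry using in situ adaptive tabulation. \emph{Combustion Theory
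and Modelling} 1, 1997.

\bibitem{khs} Y.~Kulkarni, S.~Harkare and A.~Y.~Suresh Babu. Which eviction
policy should an LLM cache use? A systematic study across workloads, capacities,
and encoders. arXiv:2608.20280, 2026.

\bibitem{yyi} Y.~Yoshida, M.~Yamamoto and H.~Ito. An improved constant-time
approximation algorithm for maximum matchings. \emph{STOC}, 2009.

\bibitem{dmm} M.~Dalirrooyfard, K.~Makarychev and S.~Mitrovi\'c. Pruned Pivot:
correlation clustering algorithm for dynamic, parallel, and local computation
models. \emph{ICML}, 2024.

\bibitem{gl} A.~Gy\'arf\'as and J.~Lehel. On-line and first fit colorings of
graphs. \emph{Journal of Graph Theory} 12, 1988.

\bibitem{klmz} D.~Kane, S.~Lovett, S.~Moran and J.~Zhang. Active classification
with comparison queries. \emph{FOCS}, 2017.

\bibitem{seidel} R.~Seidel. Backwards analysis of randomized geometric
algorithms. In \emph{New Trends in Discrete and Computational Geometry},
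Springer, 1993.

\end{thebibliography}
\end{document}
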